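# Robust and Pareto optimal insurance under Value-at-Risk: worst-case regret and non-comonotone contracts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty modelling; Robust/Pareto optimal insurance; Value-at-Risk; Worst-case regret; Moral hazard

## Abstract

Asimit, Bignozzi, Cheung, Hu and Kim (2017) proved that a single layer minimises the worst-case *Value-at-Risk* (VaR) when there are finitely many models and contracts are comonotone. We strengthen this theorem in three ways. First, for comonotone contracts, we solve the worst-case regret problem in closed form, up to one scalar, for any uncertainty set and any monotone premium principle. Second, we remove comonotonicity in two settings. For a Kolmogorov ball of radius $\delta<1-\alpha$ around an atomless distribution, a truncated stop-loss minimises the worst-case $\mathrm{VaR}_\alpha$ among all contracts, under any law-invariant monotone premium principle with a mild continuity property. The single layer is also optimal when $\delta\ge(1-\alpha)/2$, and this threshold is sharp. For finitely many atomless models with finite means and the expected value principle, we obtain an exact Neyman–Pearson solution of the scenario and regret problems. The discrete counterpart is NP-hard to approximate. Third, under continuity and strict monotonicity of the premium, the cheapest robust optimal comonotone contract is Pareto optimal.

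## 1. Introduction

The design of optimal insurance goes back to Borch (1960) and Arrow (1963). For a buyer who minimises VaR and knows the loss distribution, two solutions are classical. A layer is optimal among comonotone contracts, and a truncated stop-loss is optimal for a continuous loss when the indemnity may decrease; see Gajek and Zagrodny (2004), Bernard and Tian (2009) and Chi and Tan (2011).

Asimit et al. (2017) allowed finitely many models and required the premium to be adequate under each of them. Their Theorem 3.1 shows that a single layer minimises the worst-case VaR among comonotone contracts, for any monotone premium principle. They solved the worst-case regret problem only for discrete losses, by *Linear Programming* (LP), and enforced Pareto optimality through a further LP. Although their problems are posed over all contracts, their VaR results require comonotonicity.

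Later work has mainly developed numerical methods or changed the uncertainty set. For finite sets, Asimit, Hu and Xie (2019) give conic programmes, and Bernard, Blier-Wong and Lauzier (2026) give LPs for constrained comonotone risk sharing. Liu and Mao (2022) optimise stop-loss contracts under moment information. Boonen, Chen, Han and Wang (2025) treat Lambda-VaR under likelihood ratio and moment uncertainty. Jiang, Zhang and Zhang (2026) minimise a mixture of the best and worst VaR over a Bregman–Wasserstein ball, with comonotone contracts and a fixed pricing measure. Non-comonotone solutions are studied by Birghila, Boonen and Ghossoub (2023) for maxmin expected utility, and by Embrechts, Liu, Mao and Wang (2020) for quantile-based agents who each hold one belief. To our knowledge, neither the regret problem for general losses nor the non-comonotone VaR problem of Asimit et al. (2017) has been solved.

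This paper addresses both. Theorem 3.1 shows that the regret-optimal comonotone contract is a stop-loss on an explicit transform of the loss, and it contains the earlier theorem as a special case. Theorem 3.2 bounds the optimal regret sharply when the premium is convex and is also used in the benchmarks. Theorems 4.1 and 4.2 optimise over all contracts. The former treats the scenario problem for Kolmogorov balls and law-invariant premiums. The latter treats both problems for finitely many atomless models and the expected value principle. Theorem 5.1 identifies the robust optimal comonotone contracts that are Pareto optimal when the premium is strictly monotone.

Section 2 sets up the problem. Sections 3 and 4 deal with comonotone and general contracts, respectively, and Section 5 with Pareto optimality. Section 6 gives a worked example and Section 7 concludes.

## 2. Background and problem definition

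### 2.1. Optimal insurance

The buyer faces a loss $X\ge0$, cedes $R(X)$, retains $I(X)=X-R(X)$ and pays a premium $P\in\mathbb R$. The two classes of contracts are
$$\mathcal C=\{R\text{ Borel}: 0\le R(x)\le x\},\qquad \mathcal C^{co}=\{R\in\mathcal C: R\text{ and }I\text{ are non-decreasing}\}.$$
The models $\mathcal P_k$, $k\in\mathcal M$, are laws of $X$ on $[0,\infty)$ with survival functions $S_k$. The non-empty set $\mathcal M$ may be infinite.

Fix $\alpha\in(0,1)$, put $\varepsilon=1-\alpha$, and let $\mathrm{VaR}_k$ be the left $\alpha$-quantile under $\mathcal P_k$. Thus
$$\mathrm{VaR}_k(Y)\le y\iff \mathcal P_k(Y>y)\le\varepsilon. \tag{2.1}$$
We write $a_k=\mathrm{VaR}_k(X)$, $a_*=\inf_k a_k$ and $a^*=\sup_k a_k$.

A pair $(R,P)$ is *feasible* if
$$\pi(R):=\omega_0+(1+\theta)\sup_{k\in\mathcal M}\mathbb H_k(R(X))\le P\le\bar P,$$
where $\mathbb H_k$ is the premium principle under $\mathcal P_k$. Given benchmarks $b_k\in\mathbb R$, we study
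$$\inf_{(R,P)\text{ feasible}}\ \sup_{k\in\mathcal M}\big\{\mathrm{VaR}_k(X-R(X)+P)-b_k\big\}. \tag{2.2}$$
Its value is denoted by $V$ over $\mathcal C$ and by $V^{co}$ over $\mathcal C^{co}$. Its solutions are called *robust optimal*.

The choice $b\equiv0$ gives the *worst-case scenario* problem. In the *worst-case regret* problem, $b_k$ is the lowest VaR achievable under model $k$. We call this benchmark *individual* if it is computed with the premium constraint of model $k$ alone, and *common-premium* if it is computed with $\pi$. Results that do not specify the benchmarks hold for all choices.

**Assumption 2.1.** We have $\theta\ge0$, $0\le\omega_0\le\bar P\le\infty$ with $\omega_0$ finite, and $\inf_k b_k>-\infty$. Each $\mathbb H_k$ is monotone, takes values in $[0,\infty]$ and satisfies $\mathbb H_k(0)=0$.

This assumption is in force throughout.

### 2.2. Premium principles

To guarantee that infima are attained, we use the following continuity property.

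**(F)** $\mathbb H_k(Y_n)\uparrow\mathbb H_k(Y)$ whenever $0\le Y_n\uparrow Y$ uniformly.

A *distortion principle* has the form $\mathbb H_k(Y)=\int_0^\infty g(\mathcal P_k(Y>y))\,dy$, where $g$ is non-decreasing, $g(0)=0$ and $g(1)=1$. The *expected value principle* corresponds to $g(t)=t$. Every distortion principle satisfies (F), because $\mathbb H_k((Y-\eta)_+)=\int_\eta^\infty g(\mathcal P_k(Y>y))\,dy$. A change of variable gives the standard formula (see Assa, 2015)
$$\mathbb H_k(R(X))=\int_0^\infty g(S_k(x))R'(x)\,dx,\qquad R\in\mathcal C^{co}. \tag{2.3}$$
In particular, $\pi$ is then convex on $\mathcal C^{co}$, even if $g$ is not concave.

## 3. VaR robust optimisation

This section solves (2.2) over $\mathcal C^{co}$. Here $I$ is continuous and non-decreasing, so $\mathrm{VaR}_k(I(X))=a_k-R(a_k)$.

### 3.1. Closed-form solution

Asimit et al. (2017) use the smallest contract with a prescribed value at $a^*$. We extend their idea by finding the smallest contract that meets the requirements of all the models at once. Define
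$$h(x)=\sup_{k\in\mathcal M}\{x\wedge a_k-b_k\},\qquad R_c(x)=(h(x)-c)_+,\quad c\ge h(0). \tag{3.1}$$
The function $h$ is finite, non-decreasing and 1-Lipschitz, so $R_c\in\mathcal C^{co}$.

**Lemma 3.1.** *Let $R\in\mathcal C^{co}$ and $c\in\mathbb R$. Then $\sup_k\{a_k-R(a_k)-b_k\}\le c$ if and only if $c\ge h(0)$ and $R\ge R_c$.*

**Proof.** For all $x$ and $k$,
$$x\wedge a_k-R(x)\le a_k-R(a_k).$$
This follows from the monotonicity of $I$ if $x\le a_k$, and from that of $R$ otherwise. The first condition therefore implies $h-R\le c$. Taking $x=0$ gives $c\ge h(0)$, and $R\ge0$ gives $R\ge R_c$. Conversely, if $R\ge R_c$, then $a_k-b_k\le h(a_k)\le R(a_k)+c$ for every $k$. $\square$

**Theorem 3.1.** *Under Assumption 2.1,*
$$V^{co}=\inf\big\{c+\pi(R_c):\ c\ge h(0),\ \pi(R_c)\le\bar P\big\}. \tag{3.2}$$
*Suppose that $V^{co}<\infty$, as is the case when $a^*<\infty$.*

*(i) A feasible pair $(R,P)$ with $R\in\mathcal C^{co}$ is robust optimal if and only if $R\ge R_c$ and $P=\pi(R_c)$ for some solution $c$ of (3.2). In particular, $(R_c,\pi(R_c))$ is robust optimal for every such $c$.*

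*(ii) Under (F), the solutions of (3.2) form a non-empty compact set.*

**Proof.** Let $(R,P)$ be feasible with finite objective value, and write that value as $c+P$. Lemma 3.1 gives $c\ge h(0)$ and $R\ge R_c$, so
$$\pi(R_c)\le\pi(R)\le P\le\bar P.$$
Hence $c$ is feasible in (3.2) and $c+\pi(R_c)\le c+P$. Conversely, let $c$ be feasible in (3.2) with $\pi(R_c)<\infty$. Then $(R_c,\pi(R_c))$ is feasible, and its objective value is at most $c+\pi(R_c)$ by Lemma 3.1. This proves (3.2). The pair $(0,\omega_0)$ shows that $V^{co}<\infty$ when $a^*<\infty$.

If $(R,P)$ is optimal, the first step gives $V^{co}\le c+\pi(R_c)\le c+P=V^{co}$. Thus $c$ solves (3.2) and $P=\pi(R_c)$. The converse in (i) follows from Lemma 3.1.

Under (F), each map $c\mapsto\mathbb H_k(R_c(X))$ is non-increasing and right-continuous, and hence lower semicontinuous. Therefore $c\mapsto\pi(R_c)$ is lower semicontinuous. The feasible set of (3.2) is closed, and its objective is lower semicontinuous and at least $c$. This proves (ii). $\square$

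**Remark 3.1.** If $\mathcal M$ is finite and $b\equiv0$, then $R_c(x)=(x\wedge a^*-c)_+$. This is Theorem 3.1 of Asimit et al. (2017), with their $\xi$ equal to $a^*-c$.

For finite $\mathcal M$, discard model $k$ whenever another remaining model $j$ has $b_j\le b_k$ and $a_j-b_j\ge a_k-b_k$. This leaves $h$ unchanged, although discarded models still enter $\pi$. Label the $n$ remaining models so that $b_j$ increases strictly. Then $a_j-b_j$ and $a_j$ also increase strictly.

**Corollary 3.1.** *Let $|\mathcal M|=m<\infty$ and let (F) hold. Put $l_1=0$ and $l_j=a_{j-1}+b_j-b_{j-1}$ for $2\le j\le n$. For some $d\in[0,a_n]$, the contract*
$$R^*(x)=\sum_{j=1}^n\big(x\wedge a_j-l_j\vee d\big)_+$$
*is robust optimal over $\mathcal C^{co}$. It has at most $m$ layers.*

**Proof.** We have $a_{j-1}<l_j<a_j$ for $j\ge2$. By (3.1), $h$ has slope one on the intervals $(l_j,a_j)$ and slope zero elsewhere. A solution of (3.2) satisfies $c\le h(a_n)$, since $R_c=0$ from that value on. Write $c=h(d)$. $\square$

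Section 6 shows that all $m$ layers can be necessary. The scalar is explicit in the following common situation.

**Corollary 3.2.** *Let $\mathbb H$ be a distortion principle and $\bar P=\infty$. Suppose that one model has a survival function $S_+$ with $S_+\ge S_k$ for all $k$. Then $c=h(d)$ solves (3.2), where*
$$d=a^*\wedge\inf\{x\ge0:(1+\theta)g(S_+(x))\le1\}. \tag{3.3}$$

**Proof.** It suffices to consider $c=h(t)$ with $t\in[0,a^*]$. By (2.3), the objective is
$$h(0)+\omega_0+\int_0^t h'(x)\,dx+\int_t^{a^*}(1+\theta)g(S_+(x))h'(x)\,dx.$$
Since $h'\ge0$ and $g\circ S_+$ is non-increasing, it is minimised at $t=d$. $\square$

### 3.2. Worst-case regret VaR optimisation problem

An infinite uncertainty set can produce coinsurance. For a confidence band, the coinsurance rate does not depend on the band.

**Proposition 3.1.** *Let the models be all laws with $S_-\le S_k\le S_+$, where $S_-\le S_+$ are survival functions. Assume a distortion principle with continuous $g$, individual benchmarks over $\mathcal C^{co}$, and $\bar P=\infty$. Let $\kappa=\min\{1,(1+\theta)g(\varepsilon)\}$ and let $d$ be as in (3.3). Then*
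$$R^*(x)=(x\wedge a_*-d)_++(1-\kappa)\,(x\wedge a^*-a_*\vee d)_+$$
*is robust optimal over $\mathcal C^{co}$.*

**Proof.** Put $\varphi=\min\{1,(1+\theta)g\}$. Corollary 3.2, applied to a single model, gives $b_k=\omega_0+\int_0^{a_k}\varphi(S_k(x))\,dx$. Since $S_k>\varepsilon$ on $[0,a_k)$,
$$b_k\ge\underline b(a_k),\qquad\text{where }\ \underline b(a)=\omega_0+\int_0^a\varphi(S_-(x)\vee\varepsilon)\,dx.$$
Fix $a\in[a_*,a^*]$ and $\eta>0$. Consider the survival function equal to $S_-\vee(S_+\wedge(\varepsilon+\eta))$ on $[0,a)$ and to $S_-$ on $[a,\infty)$. It lies in the band and has VaR equal to $a$, and its benchmark tends to $\underline b(a)$ as $\eta\downarrow0$. Hence
$$h(x)=\max_{a_*\le a\le a^*}\{x\wedge a-\underline b(a)\}.$$
On $[a_*,a^*]$, the function $\underline b$ is affine with slope $\kappa\in[0,1]$. Thus $h$ has slope $1$ below $a_*$, slope $1-\kappa$ on $(a_*,a^*)$ and slope $0$ above $a^*$. Corollary 3.2 completes the proof. $\square$

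The next result bounds the optimal regret and shows that the single layer can be far from achieving it.

**Theorem 3.2.** *Let $a^*<\infty$ and let $\pi$ be convex on $\mathcal C^{co}$. With common-premium benchmarks over $\mathcal C^{co}$,*
$$V^{co}\le\tfrac14(a^*-a_*).$$
*For the expected value principle with $(1+\theta)\varepsilon<1/2$ and $\bar P=\infty$, equality holds for some pair of models. Under the same conditions, the ratio of the regret of the worst-case scenario solution to $V^{co}$ is unbounded over pairs of models.*

**Proof.** Let
$$v(a)=\inf\{a-R(a)+\pi(R):R\in\mathcal C^{co},\ \pi(R)\le\bar P\},$$
so that $b_k=v(a_k)$. The function $v$ is finite, non-decreasing and 1-Lipschitz. Fix $\eta>0$, take a grid $t_1,\dots,t_N$ of $[a_*,a^*]$ with mesh at most $\eta$, and set
$$M_{ij}=v(t_i)-v(t_j)+(t_j-t_i)_+.$$
We use the familiar device of answering a mixed strategy with an independent copy of it. Let $q$ be a probability vector on the grid, with distribution function $F$, and let $T,T'$ be independent with that law. Then
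$$q^{\mathsf T}Mq=\mathbb E(T'-T)_+=\int_{a_*}^{a^*}F(t)(1-F(t))\,dt\le\tfrac14(a^*-a_*).$$
By von Neumann's minimax theorem, some probability vector $u$ satisfies $\sum_iu_iM_{ij}\le(a^*-a_*)/4$ for all $j$.

Choose contracts $R^i$ that attain $v(t_i)$ within $\eta$. Then
$$t_j-R^i(t_j)+\pi(R^i)-v(t_j)\le M_{ij}+\eta.$$
Let $R=\sum_iu_iR^i$. By convexity, $\pi(R)\le\bar P$, and the function $a\mapsto a-R(a)+\pi(R)-v(a)$ is at most $(a^*-a_*)/4+\eta$ on the grid. This function is a difference of non-decreasing 1-Lipschitz functions, so it is 1-Lipschitz. Hence $V^{co}\le(a^*-a_*)/4+2\eta$, and we let $\eta\downarrow0$.

For the remaining claims, take $s\in((1+\theta)\varepsilon,1)$. Let $X=0$ under $\mathcal P_1$, and let $X$ be Bernoulli with mean $s/(1+\theta)$ under $\mathcal P_2$. Then $a_1=0$, $a_2=1$, $b_1=\omega_0$ and $b_2=\omega_0+s$. With $y=R(1)$ and $P=\pi(R)$, the two regrets are $sy$ and $(1-s)(1-y)$. Therefore $V^{co}=s(1-s)$, which equals $1/4$ at $s=1/2$. The worst-case scenario solution has $y=1$ and regret $s$, and the ratio $1/(1-s)$ is unbounded. $\square$

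## 4. VaR robust optimisation without comonotonicity

We now optimise over $\mathcal C$. The buyer may leave uninsured any set of losses that has probability at most $\varepsilon$ under every model. The difficulty is to choose this set.

### 4.1. Kolmogorov balls

Let $F_0=1-S_0$ be a distribution function on $[0,\infty)$ and let $0\le\delta<\varepsilon$. In this subsection, $b\equiv0$ and the models are all laws on $[0,\infty)$ with $\sup_x|S_k(x)-S_0(x)|\le\delta$. Put
$$a=\inf\{x:F_0(x)\ge\alpha+\delta\},\qquad\gamma=(\varepsilon-2\delta)_+,$$
and let $Y$ be a random variable with values in $[0,a]$ such that
$$\Pr(Y>y)=\min\{1,S_0(y)+\delta\}-\gamma,\qquad0\le y<a. \tag{4.1}$$
The key step shows that no uninsured set saves more than the upper tail does, in the sense of stochastic dominance.

**Lemma 4.1.** *Let $B$ be a Borel set with $\mathcal P_k(B)\le\varepsilon$ for all $k$. For each $z_0\in[0,a)$, some model $k$ satisfies*
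$$\mathcal P_k(X>y,\ X\notin B)\ge\Pr(Y>y)\qquad\text{for all }y\in[0,z_0).$$

**Proof.** If $\delta=0$, let $S=S_0$. Otherwise, choose $L>a$ with $S_0(L)\le\delta$, and let $S=\min\{1,S_0+\delta\}$ on $[0,L)$ and $S=0$ on $[L,\infty)$. The law $\mathcal Q$ with survival function $S$ is a model. Moreover, $S>\varepsilon$ on $[0,a)$ and $S(a)\le\varepsilon$. It suffices to find a model that has survival function $S$ on $[0,z_0)$ and gives $B$ probability at most $\gamma$. If $\mathcal Q(B)\le\gamma$, take $\mathcal Q$. We therefore assume that $\mathcal Q(B)>\gamma$.

Put $w=\varepsilon-\gamma\le2\delta$. We use the following observation twice.

(∗) If $S(x)<1$ and at most $w$ of the mass of $\mathcal Q$ is moved from $(x,\infty)$ to $x$, the resulting law is a model.

Indeed, the survival function is unchanged on $[0,x)$. From $x$ onwards it decreases by at most $2\delta$, and it changes only at points where $S=S_0+\delta$.

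We claim that
$$x\in B\text{ and }S(x)<1\quad\Longrightarrow\quad\mathcal Q([x,\infty))\le\varepsilon. \tag{4.2}$$
Move mass $t=\min\{w,\mathcal Q((x,\infty)\setminus B)\}$ proportionally from $(x,\infty)\setminus B$ to $x$. By (∗) and the hypothesis on $B$, we have $\mathcal Q(B)+t\le\varepsilon$. Since $\mathcal Q(B)>\gamma$, this forces $t<w$, so $t=\mathcal Q((x,\infty)\setminus B)$. Thus $\mathcal Q([x,\infty))\le\mathcal Q(B)+t\le\varepsilon$, which proves (4.2).

Since $S>\varepsilon$ on $[0,a)$, it follows from (4.2) that $B\cap[0,a)$ lies in the $\mathcal Q$-null set $\{x:S(x)=1\}$.

Next, choose $z\in[z_0,a]$ with $z\notin B$ and $S(z)<1$. If $a\notin B$, take $z=a$. If $a\in B$, then $S(a-)\le\varepsilon<1$ by (4.2), and every $z<a$ close enough to $a$ will do. In both cases $\mathcal Q(B\cap[0,z])=0$.

Finally, move mass $\min\{w,\mathcal Q(B)\}$ from $B\cap(z,\infty)$ to $z$. By (∗), the result is a model. It has survival function $S$ on $[0,z)$ and gives $B$ probability $(\mathcal Q(B)-w)_+\le\gamma$. $\square$

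**Theorem 4.1.** *Consider the Kolmogorov ball above. Let every $\mathbb H_k$ be given by one functional $\mathbb H$ of the law of its argument, which respects first-order stochastic dominance and satisfies (F). Suppose that $F_0$ is atomless or that $\delta\ge\varepsilon/2$. Put $P_d=\omega_0+(1+\theta)\mathbb H((Y-d)_+)$. Then*
$$V=\min\{d+P_d:\ 0\le d\le a,\ P_d\le\bar P\}. \tag{4.3}$$
*Let $d$ solve (4.3).*

*(i) The truncated stop-loss $T_d(x)=(x-d)_+\mathbb I_{\{x\le a\}}$, with premium $P_d$, is robust optimal over $\mathcal C$.*

*(ii) If $\delta\ge\varepsilon/2$, the layer $(x\wedge a-d)_+$, with premium $P_d$, is also robust optimal over $\mathcal C$. Hence $V=V^{co}$.*

*(iii) If $\delta<\varepsilon/2$, $\mathbb H$ is a distortion principle with strictly increasing $g$, and $V^{co}<a+\omega_0$, then $V<V^{co}$.*

**Proof.** The minimum in (4.3) is attained by lower semicontinuity, as in Theorem 3.1. Every model has $S_k(a)\le\varepsilon$, and the law $\mathcal Q$ constructed above has VaR equal to $a$. Hence $a^*=a$. If $a=0$, both sides of (4.3) equal $\omega_0$ and the claims are immediate, so let $a>0$.

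For the lower bound, let $(R,P)$ be feasible and put
$$d=\sup_k\mathrm{VaR}_k(I(X))\in[0,a],\qquad B=\{x:I(x)>d\}.$$
By (2.1), $\mathcal P_k(B)\le\varepsilon$ for all $k$. Outside $B$ we have $R(x)\ge(x-d)_+$. By Lemma 4.1, for each $z_0\in[0,a)$ there is a model under which $R(X)$ stochastically dominates $(Y\wedge z_0-d)_+$. Letting $z_0\uparrow a$ and using (F), we obtain $P_d\le\pi(R)\le P\le\bar P$. The objective value $d+P$ is therefore at least the right-hand side of (4.3).

For the upper bound, note that $S_k(a)\ge\gamma$ for every $k$. This is trivial if $\delta\ge\varepsilon/2$, and otherwise follows from $S_0(a)=\varepsilon-\delta$. Hence, for $0\le t<a-d$,
$$\mathcal P_k(T_d(X)>t)=S_k(d+t)-S_k(a)\le\Pr(Y>d+t).$$
As $T_d\le a-d$, it follows that $\pi(T_d)\le P_d$. The retained loss exceeds $d$ only when $X>a$, so its VaR is at most $d$ under every model. This proves (4.3) and (i).

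If $\gamma=0$, the same argument applies to the layer, which exceeds $t<a-d$ with probability $S_k(d+t)\le\Pr(Y>d+t)$. This proves (ii).

For (iii), Theorem 3.1 gives an optimal comonotone layer with some deductible $d'$. We have $d'<a$ because $V^{co}<a+\omega_0$. The premium of this layer is
$$\omega_0+(1+\theta)\int_{d'}^a g\big(\Pr(Y>y)+\gamma\big)\,dy,$$
which strictly exceeds $P_{d'}$ because $\gamma>0$. Hence $V\le d'+P_{d'}<V^{co}$. $\square$

**Remark 4.1.** The condition $V^{co}<a+\omega_0$ says that some comonotone contract improves on $R=0$. It holds, for instance, for atomless $F_0$ and the expected value principle when $(1+\theta)\varepsilon<1$ and $\bar P>\omega_0$: take a thin layer just below $a$. In that case, excluding moral hazard costs the buyer nothing if and only if $\delta\ge(1-\alpha)/2$. At $\delta=0$, part (i) is the classical single-model result.

### 4.2. Finitely many models

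Let $\mathcal M=\{1,\dots,m\}$, with arbitrary benchmarks. Layers and truncated stop-loss contracts have non-decreasing retentions. For a finite uncertainty set, all such contracts can be arbitrarily far from optimal.

**Example 4.1.** Let $b\equiv0$, $\omega_0=0$ and $\bar P=\infty$, and use the expected value principle. Fix $\eta\in(0,\alpha)$. Model $\mathcal P_1$ spreads masses $\alpha-\eta$, $\eta$ and $\varepsilon$ uniformly over $[0,\eta]$, $[2,3]$ and $[3,4]$. Model $\mathcal P_2$ spreads masses $\alpha$ and $\varepsilon$ uniformly over $[0,\eta]$ and $[1,2]$.

The contract $R(x)=x\,\mathbb I_{\{2\le x\le3\}}$ shows that $V\le(4+3\theta)\eta$. If instead $I$ is non-decreasing, then $d:=\max_k\mathrm{VaR}_k(I(X))\ge I(2)$, because $\mathcal P_1(X\ge2)>\varepsilon$. Hence $R\ge(1-d)_+$ on $[1,2]$, and the objective is at least $d+\varepsilon(1-d)_+\ge\varepsilon$. The ratio is unbounded as $\eta\downarrow0$.

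Put $\mathcal B=\{b_1,\dots,b_m,\infty\}$ and $c_0=-\min_kb_k$. Call a Borel map $\beta:[0,\infty)\to\mathcal B$ *admissible* if $\mathcal P_k(\beta(X)>b_k)\le\varepsilon$ for all $k$. For $c\ge c_0$, define
$$R_{c,\beta}(x)=(x-\beta(x)-c)_+,$$
which belongs to $\mathcal C$.

**Lemma 4.2.** *Let $R\in\mathcal C$ and $c\in\mathbb R$. Then $\max_k\{\mathrm{VaR}_k(I(X))-b_k\}\le c$ if and only if $c\ge c_0$ and $R\ge R_{c,\beta}$ for some admissible $\beta$.*

**Proof.** If $R\ge R_{c,\beta}$, then $I\le\beta+c$, and (2.1) gives the bound. Conversely, the bound and $I\ge0$ imply $c\ge c_0$. Let $\beta(x)=\min\{b\in\mathcal B:I(x)\le b+c\}$. Then $R\ge R_{c,\beta}$ and $\{\beta>b_k\}=\{I>b_k+c\}$, so $\beta$ is admissible by (2.1). $\square$

The choice of $\beta$ is a multiple-decision version of composite hypothesis testing. We use the duality approach to such tests (Cvitanić & Karatzas, 2001; Rudloff & Karatzas, 2010); the link between tests and quantile criteria is familiar from Föllmer and Leukert (1999).

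We also need the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, for finitely many finite atomless measures $\eta_i$, the matrices $(\eta_i(A_j))_{i,j}$ form a compact convex set as $(A_j)$ ranges over the measurable partitions into a fixed finite number of sets.

Let $p_k$ be the density of $\mathcal P_k$ with respect to $\nu=\sum_k\mathcal P_k$. For a probability vector $\mu\in\mathbb R^m$ and $\lambda\in\mathbb R_+^m$, define
$$\Lambda(x,b)=(x-b-c)_+\sum_k\mu_kp_k(x)+\sum_{k:\,b_k<b}\lambda_kp_k(x),\qquad b\in\mathcal B,$$
$$W(c)=\sup_{\mu,\lambda}\Big\{\int\min_{b\in\mathcal B}\Lambda(x,b)\,\nu(dx)-\varepsilon\sum_k\lambda_k\Big\}. \tag{4.4}$$
This is a concave maximisation in $2m$ variables.

**Theorem 4.2.** *Let $\mathcal P_1,\dots,\mathcal P_m$ be atomless with finite means, and let $\mathbb H_k=\mathbb E_k$. Then*
$$V=\min\big\{c+\omega_0+(1+\theta)W(c):\ c\ge c_0,\ \omega_0+(1+\theta)W(c)\le\bar P\big\}, \tag{4.5}$$
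*and both (4.4) and (4.5) are attained. Let $c$ solve (4.5) and let $(\mu,\lambda)$ solve (4.4) for this $c$. There is an admissible $\beta$ such that:*

*(a) $\beta(x)$ minimises $\Lambda(x,\cdot)$ for $\nu$-almost every $x$;*

*(b) $\mathcal P_k(\beta(X)>b_k)=\varepsilon$ whenever $\lambda_k>0$;*

*(c) $\mathbb E_kR_{c,\beta}(X)=\max_j\mathbb E_jR_{c,\beta}(X)$ whenever $\mu_k>0$.*

*For every such $\beta$, the pair $(R_{c,\beta},\pi(R_{c,\beta}))$ is robust optimal over $\mathcal C$.*

**Proof.** For $c\ge c_0$, let $\widetilde W(c)$ be the infimum of $\max_k\mathbb E_kR_{c,\beta}(X)$ over admissible $\beta$. Let $Z\subset\mathbb R^{2m}$ consist of the vectors $(u,q)$ with
$$u_k=\mathbb E_kR_{c,\beta}(X),\qquad q_k=\mathcal P_k(\beta(X)>b_k),$$
where $\beta$ ranges over all Borel maps into $\mathcal B$. Apply the Dvoretzky–Wald–Wolfowitz theorem to the measures $\mathcal P_k$ and $(x-b_j-c)_+\mathcal P_k(dx)$. The set $Z$ is a linear image of the resulting set of matrices, so it is compact and convex. Consequently,
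$$\widetilde W(c)=\min\{t\in\mathbb R:\ (u,q)\in Z,\ u_k\le t,\ q_k\le\varepsilon\text{ for all }k\}$$
is a convex programme whose minimum is attained.

The constant map $\beta\equiv\min_kb_k$ gives $q=0$, so Slater's condition holds for large $t$. There is therefore no duality gap, and optimal multipliers $\mu,\lambda\ge0$ exist for the two groups of constraints (Rockafellar, 1970, Section 28). Minimising the Lagrangian over $t$ forces $\sum_k\mu_k=1$, and the Lagrangian becomes
$$\sum_k\mu_ku_k+\sum_k\lambda_k(q_k-\varepsilon)=\int\Lambda(x,\beta(x))\,\nu(dx)-\varepsilon\sum_k\lambda_k.$$
It is minimised by choosing $\beta$ pointwise. Hence $\widetilde W=W$, and (4.4) is attained.

For any maximiser $(\mu,\lambda)$ and any admissible $\beta$,
$$\max_ku_k\ \ge\ \sum_k\mu_ku_k+\sum_k\lambda_k(q_k-\varepsilon)\ \ge\ W(c).$$
The first inequality is an equality exactly under (b) and (c), and the second exactly under (a). Thus (a)–(c) characterise the admissible maps that attain $\widetilde W(c)$, and such maps exist.

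Lemma 4.2 now shows that $V$ is the infimum in (4.5). Admissibility does not depend on $c$, so $\widetilde W$ is 1-Lipschitz. Lemma 4.2 with $R=0$ shows that $\widetilde W(c)=0$ for large $c$. The feasible set of (4.5) is therefore closed and non-empty, and its objective is continuous and at least $c$. The minimum is attained, and the last claim follows from Lemma 4.2. $\square$

**Remark 4.2.** In the worst-case scenario problem, the optimal contract pays $(x-c)_+$ where
$$(x-c)_+\sum_k\mu_kp_k(x)<\sum_k\lambda_kp_k(x),$$
and pays nothing where the reverse strict inequality holds. For $m=1$ the densities cancel, which leaves a truncated stop-loss. For $m\ge2$ the uninsured set also depends on likelihood ratios.

For discrete losses, no efficiently computable LP reformulation over $\mathcal C$ exists unless $\mathrm P=\mathrm{NP}$. Related hardness results for chance-constrained covering are given by Xie and Ahmed (2020).

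**Proposition 4.1.** *Fix a rational $\alpha$, and let $b\equiv0$, $\theta=\omega_0=0$, $\bar P=\infty$ and $\mathbb H_k=\mathbb E_k$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates (2.2) over $\mathcal C$ within a factor $o(\log m)$ for $m$ finitely supported models.*

**Proof.** For some constant $C>0$, it is NP-hard to approximate minimum set cover on $r$ elements within a factor $C\log r$ (Raz & Safra, 1997). Let $A_1,\dots,A_n$ cover $\{1,\dots,r\}$, and let $n_k$ be the number of sets containing $k$.

Choose distinct rationals $x_1,\dots,x_n,y_1,\dots,y_r$ in $[1,2]$ and put $q=\alpha\varepsilon/(2n)$. Model $0$ gives mass $q$ to every $x_i$. Model $k\in\{1,\dots,r\}$ gives mass $q$ to each $x_i$ with $k\in A_i$, and mass $\varepsilon-(n_k-1)q\ge\varepsilon/2$ to $y_k$. All remaining mass is at zero. Thus $\mathcal P_0(X>0)\le\varepsilon$, and $\mathcal P_k(X>0)=\varepsilon+q$ for $k\ge1$.

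Given a cover $J$, insure the losses $x_i$, $i\in J$, in full and nothing else. The retained loss has VaR zero under every model, so $V\le2q|J|$.

Conversely, a feasible pair with objective value $z$ yields a cover of size at most $2z/q$. If $z\ge\varepsilon/4$, take all $n$ sets. Otherwise, $d=\max_k\mathrm{VaR}_k(I(X))<1/4$ and $R(y_k)\le2z/\varepsilon<1/2$, so $I(y_k)>d$. By (2.1), each element $k$ then belongs to some $A_i$ with $I(x_i)\le d$. Hence $J=\{i:I(x_i)\le d\}$ is a cover, and $z\ge\mathbb E_0R(X)\ge q|J|/2$.

An approximation ratio $K$ for (2.2) therefore gives the ratio $4K$ for set cover, with $m=r+1$. $\square$

## 5. Pareto robust optimisation

Write $f_k(R,P)=\mathrm{VaR}_k(X-R(X)+P)$. A feasible pair is *Pareto optimal* if no feasible pair in the same contract class has all $f_k$ no larger and at least one strictly smaller. Robust solutions need not have this property (Iancu & Trichakis, 2014). Asimit et al. (2017) restore it for discrete losses with an additional LP. That step is unnecessary under the following condition.

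**(S)** If $R\ge\widetilde R$ in $\mathcal C^{co}$, $\pi(\widetilde R)<\infty$ and $R(a_k)>\widetilde R(a_k)$ for some $k$, then $\pi(R)>\pi(\widetilde R)$.

Condition (S) holds for a strictly increasing distortion when $\mathcal M$ is finite and every $a_k$ lies in the support of every model. Indeed, $R>\widetilde R$ near $a_k$, so each $\mathbb H_j$ increases strictly.

**Theorem 5.1.** *Let (F) and (S) hold with $V^{co}<\infty$, and let $c^*$ be the largest solution of (3.2). Among the robust optimal pairs over $\mathcal C^{co}$, the pair $(R_{c^*},\pi(R_{c^*}))$ has the lowest premium and minimises all the $f_k$ simultaneously. It is Pareto optimal in $\mathcal C^{co}$. A robust optimal pair with a higher premium is Pareto optimal if and only if $c^*\le\inf_kh(a_k)$.*

**Proof.** Let $(R,P)$ be robust optimal. By Theorem 3.1, there is a solution $c\le c^*$ of (3.2) with $R\ge R_c$ and $P=\pi(R_c)=V^{co}-c$. Feasibility gives $\pi(R)\le\pi(R_c)$, so (S) implies $R(a_k)=R_c(a_k)$ for all $k$. Therefore
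$$f_k(R,P)=V^{co}+a_k-\max\{h(a_k),c\}.$$
Both this expression and $P$ are smallest at $c=c^*$.

Any pair that dominates a robust optimal pair is itself robust optimal. A robust optimal pair is thus Pareto optimal exactly when all its values $f_k$ agree with those at $c^*$. For $c<c^*$, this means that $h(a_k)\ge c^*$ for all $k$. $\square$

Without (S), or over $\mathcal C$, the standard lexicographic method preserves the contract forms found above.

**Proposition 5.1.** *Let $\mathcal M=\{1,\dots,m\}$. Consider $\mathcal C^{co}$ under (F), or $\mathcal C$ under the assumptions of Theorem 4.2, and let $U(b)$ be the corresponding value of (2.2). Start from $b^0=b+U(b)\mathbf 1$. For $k=1,\dots,m$, obtain $b^k$ from $b^{k-1}$ by lowering its $k$th coordinate to the smallest value for which $U\le0$. Every solution of (2.2) with benchmarks $b^m$ is Pareto optimal, and is robust optimal for the benchmarks $b$.*

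**Proof.** Since (2.2) is always attained in these settings, $U(b')\le0$ holds exactly when some feasible pair has $f\le b'$ componentwise. The function $U$ is 1-Lipschitz in the maximum norm, and $f\ge0$, so each smallest value exists.

A solution for $b^m$ has $f\le b^m\le b^0$ and is therefore robust optimal for $b$. A pair dominating it would have $f\le b^m\le b^{k-1}$ and $f_k<b^m_k=b^k_k$ for some $k$. This contradicts the choice of $b^k$. $\square$

## 6. Numerical analysis

Consider exponential models with means $\tau_1<\dots<\tau_m$ and comonotone contracts. We use the expected value principle and individual benchmarks, with $\omega_0=0$ and $\bar P=\infty$. Assume that $\tau_m\log(1+\theta)<\tau_1\log(1/\varepsilon)$. Then
$$a_k=\tau_k\log(1/\varepsilon),\qquad b_k=\sigma a_k,\qquad\sigma=\frac{\log(1+\theta)+1-(1+\theta)\varepsilon}{\log(1/\varepsilon)}\in(0,1).$$
No model is discarded in Corollary 3.1, and Corollary 3.2 gives $d=\tau_m\log(1+\theta)<a_1$. The resulting contract has exactly $m$ layers.

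This contract is the only robust optimal one. The right derivative of the objective in (3.2) is $1-(1+\theta)\mathcal P_m(h(X)>c)$, which is negative for $c<h(d)$ and positive for $c>h(d)$. Moreover, any comonotone $R\ge R_c$ other than $R_c$ has a strictly higher premium. The bound of $m$ layers is therefore sharp.

For $\alpha=0.75$, $\theta=0.25$ and means $4000$, $5000$ and $6000$, the regret solution covers the layers
$$(1338.9,\ 5545.2),\qquad(6455.8,\ 6931.5),\qquad(7842.1,\ 8317.8).$$
The worst-case scenario solution covers the single layer $(1338.9,\ 8317.8)$. Table 6.1 shows that the three layers reduce the largest regret by about 41%.

**Table 6.1.** Premium and regret under each exponential model.

| Contract | Premium | Mean 4000 | Mean 5000 | Mean 6000 |
|---|---|---|---|---|
| Single layer | 4125.0 | 1821.3 | 910.6 | 0 |
| Three layers | 3373.2 | 1069.5 | 1069.5 | 1069.5 |

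## 7. Conclusions

The single-layer theorem of Asimit et al. (2017) is the zero-benchmark case of one formula, $R_c=(h-c)_+$. Over comonotone contracts, this formula covers worst-case regret and infinite uncertainty sets. Under (F) and (S), it also yields a Pareto optimal contract.

Without comonotonicity, the answer depends on the uncertainty set. For the Kolmogorov balls of Theorem 4.1, a truncated stop-loss solves the worst-case scenario problem, and so does a layer once the radius reaches $(1-\alpha)/2$. For finitely many atomless models under the expected value principle, both shapes can fail, and a likelihood ratio rule replaces them. That rule is determined by a finite-dimensional programme rather than a closed form. The regret problem over all contracts for infinite uncertainty sets is not settled here.

## References

- Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review*, 53, 941–973.
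- Asimit, A. V., Bignozzi, V., Cheung, K. C., Hu, J., & Kim, E.-S. (2017). Robust and Pareto optimality of insurance contracts. *European Journal of Operational Research*, 262, 720–732.
- Asimit, A. V., Hu, J., & Xie, Y. (2019). Optimal robust insurance with a finite uncertainty set. *Insurance: Mathematics and Economics*, 87, 67–81.
- Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics*, 61, 70–75.
- Bernard, C., Blier-Wong, C., & Lauzier, J.-G. (2026). Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452.
- Bernard, C., & Tian, W. (2009). Optimal reinsurance arrangements under tail risk measures. *Journal of Risk and Insurance*, 76, 709–725.
- Birghila, C., Boonen, T. J., & Ghossoub, M. (2023). Optimal insurance under maxmin expected utility. *Finance and Stochastics*, 27, 467–501.
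- Boonen, T. J., Chen, Y., Han, X., & Wang, Q. (2025). Optimal insurance design with Lambda-Value-at-Risk. *European Journal of Operational Research*, 327, 232–246.
- Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries*, I, 597–610.
- Chi, Y., & Tan, K. S. (2011). Optimal reinsurance under VaR and CVaR risk measures: A simplified approach. *ASTIN Bulletin*, 41, 487–509.
- Cvitanić, J., & Karatzas, I. (2001). Generalized Neyman–Pearson lemma via convex duality. *Bernoulli*, 7, 79–97.
- Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 59–74.
- Embrechts, P., Liu, H., Mao, T., & Wang, R. (2020). Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming*, 181, 319–347.
- Föllmer, H., & Leukert, P. (1999). Quantile hedging. *Finance and Stochastics*, 3, 251–273.
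- Gajek, L., & Zagrodny, D. (2004). Reinsurance arrangements maximizing insurer's survival probability. *Journal of Risk and Insurance*, 71, 421–435.
- Iancu, D. A., & Trichakis, N. (2014). Pareto efficiency in robust optimization. *Management Science*, 60, 130–147.
- Jiang, W., Zhang, Q., & Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.
- Liu, H., & Mao, T. (2022). Distributionally robust reinsurance with Value-at-Risk and Conditional Value-at-Risk. *Insurance: Mathematics and Economics*, 107, 393–417.
- Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 475–484.
- Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.
- Rudloff, B., & Karatzas, I. (2010). Testing composite hypotheses via convex duality. *Bernoulli*, 16, 1224–1239.
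- Xie, W., & Ahmed, S. (2020). Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68, 516–533.
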